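# Few Squares Suffice: Mordell's Waring Problem for Quadratic Forms via Quantized Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g(n)$ be the least number such that every sum of squares of integral linear forms in $n$ variables is a sum of $g(n)$ such squares. Its study goes back to Mordell in 1930. The best bounds known to us are linear in $n$ from below and $e^{O(\sqrt n)}$ from above. We determine the growth exponent by proving
$$\Omega\!\left(n^2/\log^2 n\right)\le g(n)\le O\!\left(n^2\log n\right).$$
The upper bound adapts a principle from low-precision matrix compression: quantize one factor first, and compute the other against the quantized factor. Applied at each pivot of a Cholesky decomposition, with dithered rounding, it gives an exact integer factorization of every form with a polynomially large minimum. The lower bound counts Gram matrices of sparse random matrices. We also obtain polynomial bounds for the $s$-integrability problem of Conway and Sloane and for Pythagoras numbers of orders in number fields.

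## 1 Introduction

Factorizations $A=X^\top X$ give coordinates to objects that are specified only by inner products. Over the reals, every positive semidefinite $n\times n$ matrix has such a factorization with $n$ rows. Over the integers, more rows are needed. For $n=1$, the right number is four, by Lagrange's theorem.

Mordell [1] asked what happens for larger $n$. A factorization with $X\in\mathbb Z^{m\times n}$ expresses $x^\top Ax$ as a sum of $m$ squares of integral linear forms. Some positive definite integer matrices have no such factorization, so one defines
$$g(n)=\min\{g:\ \text{for all } m \text{ and } X\in\mathbb Z^{m\times n}\text{ there is }Y\in\mathbb Z^{g\times n}\text{ with }Y^\top Y=X^\top X\}.$$
The entries of $X$ are unrestricted, so even the finiteness of $g(n)$ needs proof.

We treat this as a compression problem in which no error is allowed. Our starting point is the LPLR algorithm of Saha, Srivastava and Pilanci [2] for low-precision, low-rank approximation. It quantizes an oversampled first factor, finds the second factor by least squares against the *quantized* first one, and rounds the result with a dithered quantizer. We arrange these steps so that the rounding errors are absorbed exactly. Together with a reduction to this algorithm and a counting argument, this gives $g(n)=n^{2+o(1)}$.

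### 1.1 Related Works

**Sums of squares of linear forms:** Mordell [1] and Ko [3] showed that $g(n)=n+3$ for $n\le5$, and Kim and Oh [4] showed that $g(6)=10$. Icaza [5] gave an explicit bound for all $n$, which Kim and Oh [6] improved to $O(3^{n/2}n\log n)$. The closest work to ours is that of Beli, Chan, Icaza and Liu [7], who proved $g(n)\le e^{O(\sqrt n)}$ using a balanced version of Hermite–Korkine–Zolotarev reduction. We follow this line of work in treating forms of large minimum first. We know of no earlier superlinear lower bound.

**Integer factorizations:** Conway and Sloane [8] asked which multiples $sA$ are sums of squares. Tropp [9] bounded the integer vectors needed when arbitrary positive real weights are allowed. Eisenbrand and Shmonin [10] used subset sums to sparsify nonnegative integer combinations, and Hambardzumyan, Lovett and Shirley [11] used a related argument for Boolean matrices. We use the argument of [10]. Its bound depends on the size of the entries, and our main task is to remove that dependence.

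**Lattice rounding:** Our quantizer is Babai's nearest-plane procedure [12], randomized in the spirit of Klein [13]. Vectors of powers $(1,b,b^2,\dots)$ and their orthogonal lattices are the gadgets of Micciancio and Peikert [14]. The bases we use are reciprocal to Korkine–Zolotarev bases, as in [15].

## 2 Proposed Algorithm

We first describe the quantizer and then the factorization built on it. Notation is collected in App. A, and logarithms are to base 2.

### 2.1 Dithered lattice quantizer

Let $c_1,\dots,c_r$ be linearly independent, with Gram–Schmidt vectors $\tilde c_p$, and let $y$ lie in their span. Start with the residual $y$. For $p=r,\dots,1$, let $\alpha$ be the coefficient of $\tilde c_p$ in the residual. Round $\alpha$ to $\lfloor\alpha\rfloor$ or $\lfloor\alpha\rfloor+1$ at random, with mean $\alpha$, and subtract that multiple of $c_p$.

The sum $\mathrm Q(y)$ of the subtracted vectors is an integer combination of the $c_p$, and
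$$y-\mathrm Q(y)=\sum_p\xi_p\tilde c_p. \tag{1}$$
Conditioned on the earlier roundings, each $\xi_p$ has mean zero and lies in a fixed interval of length one.

### 2.2 Proposed algorithm: quantized Cholesky factorization

Consider one step of Cholesky elimination on an integer matrix $W$, with pivot $a=W_{ii}$. Its output consists of a first factor $\sqrt a$ and a second factor with entries $W_{ik}/\sqrt a$. If both are rounded directly, row $i$ of $W$ is no longer eliminated.

We instead replace $\sqrt a$ by an integer *vector* $h$ with $\|h\|^2=a$. Column $k$ of the second factor must then solve $\langle h,d\rangle=W_{ik}$. The minimum-norm solution is $W_{ik}h/a$, and we round it to an integer solution of the same equation. The error is orthogonal to $h$, so row $i$ is eliminated exactly. Only the trailing submatrix is perturbed, and later steps factor the perturbed matrix.

In [2], the oversampling comes from a Gaussian sketch. Here we need integer solutions near every real solution, so we use a gadget. For integers $a\ge1$ and $b\ge2$, let $r$ be maximal with $\sum_{j<r}b^{2j}\le a$, where $j$ starts at $0$. Put
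$$h(a,b)=(1,b,\dots,b^{r-1},y_1,y_2,y_3,y_4),$$
where Lagrange's theorem provides integers $y_k$ with $\|h\|^2=a$. The hyperplane $h^\perp$ has the ordered basis of integer vectors
$$be_j-e_{j+1}\quad(1\le j<r),\qquad e_{r+k}-y_ke_1\quad(1\le k\le4). \tag{2}$$

> **Algorithm 1: Quantized Cholesky factorization**
>
> **Input:** The integer Gram matrix $A$ of a lattice basis, its Gram–Schmidt lengths $\ell_i$ and coefficients $\mu_{kj}$, and integers $b_1,\dots,b_n\ge2$.
>
> **Output:** An integer matrix $X$ with $X^\top X=A$.
>
> Set $W=A$. For $i=1,\dots,n$:
>
> 1. Set $a=W_{ii}$. Abort unless $1\le a\le\ell_i^2$.
> 2. Set $h=h(a,b_i)$, and let $\mathrm Q$ be the quantizer for (2). Start a matrix $D_i$ whose first $i-1$ columns are zero and whose $i$-th column is $h$.
> 3. For $k=i+1,\dots,n$, compute
> $$y=W_{ik}\left(e_1-\frac ha\right)-\sum_{i<j<k}\mu_{kj}f_{ij},\qquad q=\mathrm Q(y),\qquad f_{ik}=y-q,$$
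> and let column $k$ of $D_i$ be $W_{ik}e_1-q$.
> 4. Replace $W$ by $W-D_i^\top D_i$.
>
> **Return** the vertical stack $X$ of $D_1,\dots,D_n$.

Since $h_1=1$, the vectors $y$, $q$ and $f_{ik}$ all lie in $h^\perp$, so step 3 is well defined.

## 3 Analysis of the Number of Squares

Our main result is the following.

**Theorem 3.1 (Growth of $g$, informal).** *There are absolute constants $c,C>0$ such that, for all $n\ge2$,*
$$c\,\frac{n^2}{\log^2n}\le g(n)\le C\,n^2\log n.$$

Thms. D.3 and E.2 give explicit constants. For large forms, Algorithm 1 needs far fewer squares, and no representation has to be assumed in advance.

**Theorem 3.2 (Large forms, informal).** *Let $A$ be a positive definite $n\times n$ integer matrix, with $n\ge 2$. If its minimum is at least $Cn^3\log n$, then $A$ is a sum of $O(n\log n)$ squares. Whatever its minimum, the same holds for $sA$ for every integer $s\ge Cn^2\log n$.*

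The formal version is Thm. C.3.

### 3.1 Analysis outline

Algorithm 1 performs exact Cholesky elimination on $A-E^\top E$, where $E$ collects the rounding errors. It therefore succeeds when $E^\top E\preccurlyeq A/4$. Dithering makes the errors martingale differences, which gives the required spectral bound (App. C).

For a general $X\in\mathbb Z^{m\times n}$, we quantize once more and split $X^\top X$ into two integral forms. One has large minimum and is handled by Algorithm 1. The other comes from at most $5n$ vectors with entries at most $m^5$, however large the entries of $X$ were. Subset sums reduce this part to $O(n^2\log m)$ squares. A shortest representation must then satisfy $m=O(n^2\log m)$ (App. D).

For the lower bound, we take about $n^2/\log^2n$ random rows, each with about $\log n$ ones. The Gram matrix retains most of the information in these rows. Integer matrices with the same Frobenius norm and far fewer rows are too few to produce all of these Gram matrices (App. E).

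### 3.2 Comparison with earlier bounds

The table compares our results with the best earlier bounds known to us. Its last two rows are derived in §4.

| Quantity | Earlier bound | This work |
|---|---|---|
| $g(n)$, upper bound | $e^{O(\sqrt n)}$ [7] | $O(n^2\log n)$ |
| $g(n)$, lower bound | $\Omega(n)$ | $\Omega(n^2/\log^2n)$ |
| $\phi(s)$, lower bound | $\Omega(\log^2s)$ [7] | $\Omega(\sqrt{s/\log s})$ |
| Pythagoras number in degree $d$ | $e^{O(\sqrt d)}$ [7, 16] | $O(d^2\log d)$ |

## 4 Applications

### 4.1 Integral coordinates for lattices

An integral lattice $\Lambda$ is *$s$-integrable* if $\sqrt s\,\Lambda$ embeds isometrically in some $\mathbb Z^m$. Let $\phi(s)$ be the least rank of an integral lattice that is not $s$-integrable. Conway and Sloane [8] proved $\phi(s)=O(s)$.

By Thm. C.3, every integral lattice of rank $n$ is $s$-integrable once $s\ge2^{12}n^2\log(2n)$. Hence $\phi(s)=\Omega(\sqrt{s/\log s})$, and $\phi$ has polynomial growth.

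### 4.2 Pythagoras numbers

The Pythagoras number of a ring is the least $P$ such that every sum of squares is a sum of $P$ squares. Kala and Yatsyna [16] observed that $P\le g(d)$ for an order of degree $d$. Indeed, one writes the elements being squared as linear forms in an integral basis, shortens the resulting sum of squares of forms, and substitutes the basis back. Thm. D.3 therefore gives $P\le2^{14}d^2\log(2d)$ for every order in every number field of degree $d$.

## 5 Conclusions

Solving against an already quantized factor can give exact integer factorizations as well as approximate ones. We used this to show that Mordell's function is quadratic up to logarithmic factors. We have not determined its exact order, since a factor of $\log^3n$ separates the two bounds. The growth exponent of $\phi$, now known to lie between $1/2$ and $1$, also remains open.

## References

[1] L. J. Mordell. A new Waring's problem with squares of linear forms. *Quart. J. Math.*, 1930.

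[2] R. Saha, V. Srivastava, M. Pilanci. Matrix compression via randomized low rank and low precision factorization. *NeurIPS*, 2023.

[3] C. Ko. On the representation of a quadratic form as a sum of squares of linear forms. *Quart. J. Math.*, 1937.

[4] M.-H. Kim, B.-K. Oh. Representations of positive definite senary integral quadratic forms by a sum of squares. *J. Number Theory*, 1997.

[5] M. I. Icaza. Sums of squares of integral linear forms. *Acta Arith.*, 1996.

[6] M.-H. Kim, B.-K. Oh. Representations of integral quadratic forms by sums of squares. *Math. Z.*, 2005.

[7] C. N. Beli, W. K. Chan, M. I. Icaza, J. Liu. On a Waring's problem for integral quadratic and hermitian forms. *Trans. Amer. Math. Soc.*, 2019.

[8] J. H. Conway, N. J. A. Sloane. Low-dimensional lattices V: Integral coordinates for integral lattices. *Proc. Roy. Soc. London A*, 1989.

[9] J. A. Tropp. Integer factorization of a positive-definite matrix. arXiv:1506.00340.

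[10] F. Eisenbrand, G. Shmonin. Carathéodory bounds for integer cones. *Oper. Res. Lett.*, 2006.

[11] L. Hambardzumyan, S. Lovett, M. Shirley. The log-rank conjecture: New equivalent formulations. arXiv:2510.02583.

[12] L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 1986.

[13] P. Klein. Finding the closest lattice vector when it's unusually close. *SODA*, 2000.

[14] D. Micciancio, C. Peikert. Trapdoors for lattices: Simpler, tighter, faster, smaller. *EUROCRYPT*, 2012.

[15] J. C. Lagarias, H. W. Lenstra, C. P. Schnorr. Korkin–Zolotarev bases and successive minima of a lattice and its reciprocal lattice. *Combinatorica*, 1990.

[16] V. Kala, P. Yatsyna. Lifting problem for universal quadratic forms. *Adv. Math.*, 2021.

## Appendix A: Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $e_j$ for the standard basis vectors.

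A lattice $\Lambda$ has covolume $\det\Lambda$, dual $\Lambda^*$ (taken in its span), and shortest nonzero length $\lambda_1(\Lambda)$. Its *minimum* is $\lambda_1(\Lambda)^2$. It is *integral* if all inner products are integers. An *embedding* is an additive map preserving inner products. Thus a Gram matrix of $\Lambda$ is a sum of $m$ squares exactly when $\Lambda$ embeds in $\mathbb Z^m$.

For a basis $v_1,\dots,v_n$, the Gram–Schmidt data are
$$v_k=\tilde v_k+\sum_{j<k}\mu_{kj}\tilde v_j,\qquad \ell_k=\|\tilde v_k\|,\qquad \underline\ell_i=\min_{k\ge i}\ell_k.$$
The basis is *size-reduced* if all $|\mu_{kj}|\le1/2$.

## Appendix B: Preliminaries

### B.1 Lattices

We use four standard facts.

* **(F1)** A lattice of rank $r$ satisfies $\lambda_1\le\sqrt r\,(\det)^{1/r}$ (Minkowski).
* **(F2)** A basis can be size-reduced without changing its Gram–Schmidt vectors. Every point of its span is within $\frac12(\sum_i\ell_i^2)^{1/2}$ of the lattice.
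* **(F3)** The dual basis, in reverse order, has Gram–Schmidt lengths $1/\ell_n,\dots,1/\ell_1$.
* **(F4)** If $H$ is spanned by vectors of $\Lambda$ and $\pi$ is the orthogonal projection onto $H^\perp$, then $\pi\Lambda$ is a lattice with dual $\Lambda^*\cap H^\perp$.

**Lemma B.1 (Dual-reduced bases).** *Every lattice $\Lambda$ of rank $n$ has a size-reduced basis such that*
$$\text{(a)}\quad \ell_i\ge\frac{(\ell_1\cdots\ell_i)^{1/i}}{\sqrt i}\ge\frac{\lambda_1(\Lambda)}{i}\ \text{ for all } i,\qquad\text{(b)}\quad\prod_{i=1}^n\frac{\ell_i}{\underline\ell_i}\le n^{n/2}.$$

*Proof.* Put $\Lambda_n=\Lambda$. For $i=n,\dots,1$, let $w_i$ be a shortest nonzero vector of $\Lambda_i^*$, and put $\Lambda_{i-1}=\Lambda_i\cap w_i^\perp$. Choose a size-reduced basis whose first $i$ vectors generate $\Lambda_i$ for every $i$. Since $w_i$ is primitive, $\ell_i=1/\|w_i\|$.

For $j\le i$, the lattice $\Lambda_i^*\cap\Lambda_{j-1}^\perp$ has rank $r=i-j+1$ and covolume $(\ell_j\cdots\ell_i)^{-1}$, by (F4). Its nonzero vectors are no shorter than $w_i$, so (F1) gives
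$$\ell_j\cdots\ell_i\le r^{r/2}\ell_i^{\,r}. \tag{3}$$
Taking $j=1$, and then applying (F1) to $\Lambda_i$, proves (a).

For (b), cut $\{1,\dots,n\}$ into intervals after each index $i$ with $\ell_i=\underline\ell_i$. On such an interval $[j,i]$ we have $\underline\ell_k=\ell_i$ throughout. Multiplying (3) over the intervals gives (b). ∎

### B.2 Probability

* **(F5)** Let $\xi_1,\dots,\xi_J$ be random variables such that, given the past, each has mean zero and lies in an interval of length one. Let each $\alpha_j$ be determined before $\xi_j$ is drawn, with $\sum_j\alpha_j^2\le V$ always. Then $\Pr(\sum_j\alpha_j\xi_j\ge s)\le e^{-2s^2/V}$ for $s>0$.

This is the Azuma–Hoeffding inequality. It holds because $\exp\big(\theta\sum_{j\le k}\alpha_j\xi_j-\frac{\theta^2}8\sum_{j\le k}\alpha_j^2\big)$ is a supermartingale for every real $\theta$.

* **(F6)** There are sets of at most $9^N$ unit vectors $u\in\mathbb R^N$ and at most $9^n$ unit vectors $v\in\mathbb R^n$ such that $\|G\|\le2\max_{u,v}u^\top Gv$ for all $G\in\mathbb R^{N\times n}$.

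These sets are $1/4$-nets of the two unit spheres.

## Appendix C: Analysis of Algorithm 1

**Lemma C.1 (The first factor).** *The vector $h(a,b)$ has at most $5+\log_b\sqrt a$ coordinates, and the Gram–Schmidt lengths of (2) are at most $2b$.*

*Proof.* Let $\sigma=\sum_{j<r}b^{2j}$. The first claim follows from $b^{2(r-1)}\le a$. By maximality of $r$ we have $a<1+b^2\sigma$, and so $a\le b^2\sigma$.

The first $r-1$ vectors of (2) have length $\sqrt{b^2+1}\le 2b$. They span the orthogonal complement of $(1,b,\dots,b^{r-1})$ in $\mathbb R^r$. The squared distance of $e_{r+k}-y_ke_1$ from this span is $1+y_k^2/\sigma\le a/\sigma\le b^2$. ∎

**Proposition C.2 (Exactness).** *Let $\tau^2=2^{12}n\log(2n)$. Suppose an integral lattice of rank $n$ has a basis satisfying Lemma B.1(b), with all $\ell_i\ge\tau$. Run Algorithm 1 on its Gram matrix $A$ with $b_i=\lfloor2\underline\ell_i/\tau\rfloor$. With probability at least $1/2$, it returns an integer matrix $X$ with at most $12n\log(2n)$ rows and $X^\top X=A$.*

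*Proof.* **Counting rows:** By Lemma C.1 and the test in step 1, $D_i$ has at most $t_i=\lfloor5+\log_{b_i}\ell_i\rfloor$ rows. Since $b_i\ge\max\{2,\underline\ell_i/\tau\}$,
$$\log_{b_i}\ell_i\le\log\tau+1+\log(\ell_i/\underline\ell_i).$$
Also $\log\tau\le6+\log n$, because $\log(2n)\le n$. Lemma B.1(b) now gives
$$N:=\sum_it_i\le n\left(12+\tfrac32\log n\right)\le12n\log(2n).$$

**Bounding the quantization error:** Let $F_i$ be the $t_i\times n$ matrix whose $k$-th column is $f_{ik}$, padded with zeros, for $k>i$, and is zero for $k\le i$. If the algorithm aborts before computing these vectors, set $F_i=0$. Stack the $F_i$ to form $F$, and put $G=F\operatorname{diag}(\ell_1,\dots,\ell_n)^{-1}$.

Fix unit vectors $u=(u_1,\dots,u_n)\in\mathbb R^N$, with $u_i\in\mathbb R^{t_i}$, and $v\in\mathbb R^n$. By (1),
$$u^\top Gv=\sum_i\sum_{k>i}\sum_p\xi_{ikp}\,\langle u_i,\tilde c_{ip}\rangle\frac{v_k}{\ell_k},$$
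where the $\tilde c_{ip}$ are the Gram–Schmidt vectors of (2) at pivot $i$. Each coefficient is determined before the corresponding $\xi_{ikp}$ is drawn. We pad the sum with zero terms to a fixed length.

For $k>i$ we have $b_i/\ell_k\le2/\tau$. By orthogonality and Lemma C.1, the squared coefficients sum to at most
$$\sum_i\sum_{k>i}4b_i^2\|u_i\|^2\frac{v_k^2}{\ell_k^2}\le\frac{16}{\tau^2}.$$
Applying (F5) with $s=1/4$, and then (F6), gives
$$\Pr\left(\|G\|>\tfrac12\right)\le9^{N+n}e^{-\tau^2/128}\le\left(9^{13}e^{-32}\right)^{n\log(2n)}<\tfrac12.$$
From now on assume $\|G\|\le1/2$.

Write $A=U^\top\operatorname{diag}(\ell_1^2,\dots,\ell_n^2)U$, where $U$ is unit upper triangular with $U_{jk}=\mu_{kj}$ for $j<k$. Put $E_i=F_iU$. The bound on $G$ says that
$$\sum_iE_i^\top E_i\preccurlyeq A/4. \tag{4}$$

**One elimination step:** Let $W_i$ be the working matrix after pivot $i$, with $W_0=A$. Suppose the first $i-1$ rows and columns of $W_{i-1}$ vanish. Let $w_i$ be its $i$-th column and $a_i$ its $i$-th diagonal entry, and suppose $a_i$ passes the test in step 1.

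For $k>i$, column $k$ of $D_i$ equals
$$(w_i)_k\,\frac h{a_i}+f_{ik}+\sum_{i<j<k}\mu_{kj}f_{ij}.$$
Hence $D_i=hw_i^\top/a_i+E_i$, up to zero padding. Since $h^\top E_i=0$, the cross terms vanish, and
$$W_i=W_{i-1}-\frac{w_iw_i^\top}{a_i}-E_i^\top E_i. \tag{5}$$
The first $i$ columns of $E_i$ are zero, so the first $i$ rows and columns of $W_i$ vanish.

**The algorithm does not abort:** Suppose it has reached pivot $i$. Summing (5) gives
$$A-\sum_{j<i}E_j^\top E_j=\sum_{j<i}\frac{w_jw_j^\top}{a_j}+W_{i-1}. \tag{6}$$
Minimize the quadratic forms on both sides over real $x$ with $x_i=1$ and $x_k=0$ for $k>i$.

On the right, the last term always contributes $a_i$. The other terms are nonnegative and can be made zero together, because the system $w_j^\top x=0$ for $j<i$ is triangular with diagonal entries $a_j>0$. The minimum is therefore $a_i$.

By (4), the left side lies between $3A/4$ and $A$, and the minimum of $x^\top Ax$ over these $x$ is $\ell_i^2$. Thus $1\le\frac34\ell_i^2\le a_i\le\ell_i^2$, and the test is passed.

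It follows that all $n$ pivots are completed and $W_n=0$. That is, $A=\sum_iD_i^\top D_i=X^\top X$. ∎

**Theorem C.3 (Large forms, formal).** *Let $\Lambda$ be an integral lattice of rank $n$, and let $N=\lfloor12n\log(2n)\rfloor$.*

1. *If $\lambda_1(\Lambda)^2\ge2^{12}n^3\log(2n)$, then $\Lambda$ embeds in $\mathbb Z^N$.*
2. *For every integer $s\ge2^{12}n^2\log(2n)$, the lattice $\sqrt s\,\Lambda$ embeds in $\mathbb Z^N$.*

*Proof.* Take the basis of Lemma B.1. In the first case, $\ell_i\ge\lambda_1(\Lambda)/n\ge\tau$. In the second case, $(\ell_1\cdots\ell_i)^2$ is the determinant of a positive definite integer matrix, so it is at least 1. Hence $\ell_i\ge1/\sqrt n$ and $\sqrt s\,\ell_i\ge\tau$. Prop. C.2 applies in both cases. ∎

## Appendix D: Upper bound for arbitrary forms

We first handle small entries, using the argument of [10].

**Lemma D.1 (Small entries).** *If $Y\in\mathbb Z^{m\times p}$ has entries of magnitude at most $B$, then $Y^\top Y$ is a sum of at most $2p(p+1)\log(2mB^2+1)$ squares.*

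*Proof.* Let $y_j^\top$ be the rows of $Y$. Among all expressions $Y^\top Y=\sum_jc_jy_jy_j^\top$ with integers $c_j\ge0$, choose one whose support $J$ is smallest.

The sums $\sum_{j\in I}y_jy_j^\top$ for $I\subseteq J$ are distinct. Otherwise there would be disjoint $I,I'\subseteq J$ with equal sums and $I\ne\emptyset$. Subtracting $\min_{j\in I}c_j$ from the coefficients in $I$ and adding it to those in $I'$ would shrink the support.

These sums are symmetric integer matrices with entries of magnitude at most $mB^2$. Hence $2^{|J|}\le(2mB^2+1)^{p(p+1)/2}$. Writing each $c_j$ as a sum of four squares gives $4|J|$ squares of linear forms. ∎

The next lemma reduces every form to the two cases already treated.

**Lemma D.2 (Splitting).** *Let $m\ge8$, and let $\Lambda\subseteq\mathbb Z^m$ have rank $n$. Then $\Lambda$ embeds in an orthogonal sum $\Lambda_{\rm s}\oplus\Lambda_{\rm l}$, where*

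* *$\Lambda_{\rm s}\subseteq\mathbb Z^m$ is generated by at most $5n$ vectors of length at most $m^5$;*
* *$\Lambda_{\rm l}$ is zero, or is an integral lattice of rank at most $n$ and minimum at least $\frac34m^8$.*

*Proof.* **Choosing a subspace:** Start with $H=\{0\}$. For as long as possible, enlarge $H$ by adjoining a vector $z$ of one of two types:

1. $z\in\Lambda$ with $0<\operatorname{dist}(z,H)\le m^4$;
2. $z\in\mathbb Z^m$ with $0<\operatorname{dist}(z,H)\le1/m$.

Suppose the two types occur $n_1$ and $n_2$ times. The product of the distances is the square root of the Gram determinant of linearly independent integer vectors, so it is at least 1. Thus $m^{4n_1-n_2}\ge1$, and $\dim H\le5n_1$.

Let $\pi$ be the orthogonal projection onto the final $H^\perp$. Put $\Gamma=\pi\Lambda$ and $K=\mathbb Z^m\cap H^\perp$. By (F4), $K^*=\pi\mathbb Z^m$, and this lattice contains $\Gamma$. The rank $r$ of $\Gamma$ is at most $n-n_1$, so
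$$\dim H+r\le5n. \tag{7}$$

The lattice $H\cap\mathbb Z^m$ has a basis adapted to the successive subspaces of the construction. Its Gram–Schmidt lengths are at most the corresponding distances, hence at most $m^4$. By (F2), it has a basis of vectors of length at most $m^{9/2}$, and its covering radius is at most $\frac12m^{9/2}$. If $r=0$, take $\Lambda_{\rm s}=H\cap\mathbb Z^m$ and $\Lambda_{\rm l}=0$. Assume from now on that $r\ge1$.

Because the construction has stopped,
$$\lambda_1(\Gamma)>m^4,\qquad\lambda_1(K^*)>1/m.$$
By Lemma B.1(a), $\Gamma$ has a size-reduced basis $\gamma_1,\dots,\gamma_r$ with all $\|\tilde\gamma_k\|\ge m^3$. Similarly, $K^*$ has a basis with Gram–Schmidt lengths at least $m^{-2}$. By (F3) and (F2), every point of $H^\perp$ is within $\rho=\frac12m^{5/2}$ of $K$.

**Quantizing the projection:** We construct a linear map $E:\operatorname{span}\Gamma\to H^\perp$ such that
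$$\gamma_k-E\gamma_k\in K,\qquad\|E\tilde\gamma_k\|\le\rho\qquad(1\le k\le r).$$
Suppose $E$ is defined on $\gamma_1,\dots,\gamma_{k-1}$. As $E\gamma_k$ ranges over $\gamma_k+K$, the vector $E\tilde\gamma_k=E\gamma_k-\sum_{j<k}\mu_{kj}E\tilde\gamma_j$ ranges over a coset of $K$ in $H^\perp$. We choose a shortest member of that coset. The resulting map satisfies
$$\|E\|\le\|E\|_{\rm F}\le\frac{\sqrt r\,\rho}{m^3}\le\frac12,\qquad\|E\gamma_k\|\le r\rho\le\tfrac12m^{7/2}. \tag{8}$$
For $x\in\Lambda$, define
$$\psi(x)=(x-\pi x)+E\pi x.$$
Since $\pi x-E\pi x\in K$, the vector $\psi(x)$ lies in $\mathbb Z^m$.

**The large part:** The two summands of $\psi(x)$ lie in $H$ and $H^\perp$ respectively. For $x,y\in\Lambda$ we therefore have
$$\langle x,y\rangle=\langle\psi x,\psi y\rangle+\beta(\pi x,\pi y),\qquad\beta(\gamma,\gamma'):=\langle\gamma,\gamma'\rangle-\langle E\gamma,E\gamma'\rangle. \tag{9}$$
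The first two inner products are integers, so $\beta$ is integer-valued on $\Gamma$. By (8), $\beta(\gamma,\gamma)\ge\frac34\|\gamma\|^2$. Let $\Lambda_{\rm l}$ be $\Gamma$ with the inner product $\beta$. Its minimum is at least $\frac34m^8$.

**The small part:** Choose $x_k\in\Lambda$ with $\pi x_k=\gamma_k$. Subtract from $\psi(x_k)$ a point of $H\cap\mathbb Z^m$ nearest to its component in $H$, and call the result $z_k$. By (8),
$$\|z_k\|\le\tfrac12m^{9/2}+\tfrac12m^{7/2}\le m^5.$$
Let $\Lambda_{\rm s}$ be generated by $z_1,\dots,z_r$ and the short basis of $H\cap\mathbb Z^m$. By (7), there are at most $5n$ generators.

The lattice $\Lambda$ is generated by the $x_k$ and by $\Lambda\cap H$, on which $\psi$ is the identity. Hence $\psi(\Lambda)\subseteq\Lambda_{\rm s}$. By (9), $x\mapsto(\psi x,\pi x)$ is the required embedding. ∎

**Theorem D.3 (Upper bound, formal).** *For every $n\ge1$, $g(n)\le2^{14}n^2\log(2n)$.*

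*Proof.* Let $A=X^\top X$ with $X\in\mathbb Z^{m\times n}$, where $m$ is as small as possible for this $A$. We may assume $m\ge8$. The columns of $X$ generate a lattice of rank at most $\min\{m,n\}$. Split it by Lemma D.2.

Apply Lemma D.1 to the matrix whose columns are the generators of $\Lambda_{\rm s}$. Here $p\le5n$ and $2m^{11}+1\le m^{12}$, so $\Lambda_{\rm s}$ embeds using at most $720n^2\log m$ coordinates.

For $m\ge8$ we have $\frac34m^8\ge2^{12}m^3\log(2m)$. So Thm. C.3 embeds $\Lambda_{\rm l}$ using at most $12n\log(2m)\le16n\log m$ coordinates.

Minimality of $m$ now gives $m/\log m\le R$, where $R=736n^2$. The function $x/\log x$ is increasing for $x\ge3$, and it is at least $R$ at $x=2R\log R$. Hence
$$m\le2R\log R\le2^{14}n^2\log(2n).\qquad∎$$

## Appendix E: Lower bound

Throughout this appendix, $n$ is sufficiently large, and
$$t=\lceil\log n\rceil,\qquad p=\frac tn,\qquad M=\left\lfloor\frac{n^2}{5t^2}\right\rfloor.$$
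Let $S_1,\dots,S_M$ be independent uniformly random $t$-subsets of $\{1,\dots,n\}$. Let $X\in\{0,1\}^{M\times n}$ have their indicator vectors as rows, and put $A=X^\top X$. Call a $t$-set $S$ a *clique of $A$* if $A_{jk}>0$ for all distinct $j,k\in S$. Every $S_i$ is a clique of $A$.

**Lemma E.1 (Few cliques).** *The expected number of cliques of $A$ is at most $2(8e)^t$.*

*Proof.* Put $\theta=(8p)^{2/(t-1)}$. Since $\theta\to1/4$, we have $Mp^2\le1/5\le\theta\le1$. Fix a $t$-set $S$.

**Witnesses for a clique:** For a family $\mathcal B$ of subsets of $S$, each of size at least 3, let $\mathcal P(\mathcal B)$ be the set of pairs in $S$ contained in no member of $\mathcal B$.

Suppose $S$ is a clique, and let $\mathcal B$ consist of the distinct intersections $S_i\cap S$ of size at least 3. Every pair in $\mathcal P(\mathcal B)$ must then itself be an intersection $S_i\cap S$. Consequently, the members $J$ of $\mathcal B\cup\mathcal P(\mathcal B)$ can be assigned *distinct* indices $i(J)$ with $J\subseteq S_{i(J)}$.

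A fixed set $J$ lies in $S_i$ with probability at most $p^{|J|}$. For a fixed family $\mathcal B$, independence and a union bound show that such an assignment exists with probability at most
$$\prod_{J\in\mathcal B\cup\mathcal P(\mathcal B)}Mp^{|J|}\le\theta^{|\mathcal P(\mathcal B)|}\prod_{J\in\mathcal B}p^{|J|-2}\le\theta^{\binom t2}\prod_{J\in\mathcal B}\omega_{|J|},\qquad\omega_j:=p^{j-2}\theta^{-\binom j2}.$$
The last inequality uses $\theta\le 1$ and $|\mathcal P(\mathcal B)|\ge\binom t2-\sum_{J\in\mathcal B}\binom{|J|}2$. Summing over all $\mathcal B$ gives
$$\Pr(S\text{ is a clique})\le(8p)^t\prod_{J\subseteq S,\,|J|\ge3}(1+\omega_{|J|})\le(8p)^t\exp\left(\sum_{j=3}^t\binom tj\omega_j\right). \tag{10}$$

**Bounding the exponent:** We have
$$\omega_3\le5^3p,\qquad\omega_4\le5^6p^2,\qquad\omega_t=p^{-2}8^{-t}\le\frac1{t^2n}.$$
Since $\log\omega_j$ is convex in $j$, we have $\omega_j\le\max\{\omega_4,\omega_t\}$ for $4\le j\le t$. Also $2^t\le2n$. The sum in (10) is therefore at most
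$$t^3\omega_3+2n\max\{\omega_4,\omega_t\}=o(1).$$
So $S$ is a clique with probability at most $2(8p)^t$. There are $\binom nt\le(e/p)^t$ choices of $S$. ∎

**Theorem E.2 (Lower bound, formal).** *For all sufficiently large $n$,*
$$g(n)\ge\frac{n^2}{700\log^2n}.$$

*Proof.* **Many Gram matrices:** Put $T=Mt$. Every matrix $A$ arising above has trace $T$. There are $\binom nt^M\ge p^{-T}$ equally likely sequences $(S_1,\dots,S_M)$. By Lemma E.1 and Markov's inequality, at least half of them give a matrix with at most $4(8e)^t$ cliques.

Such a matrix arises from at most $(4(8e)^t)^M$ sequences, since each $S_i$ must be one of its cliques. The number of distinct matrices $A$ is therefore at least
$$\frac{(8ep)^{-T}}{2\cdot4^M}\ge(22p)^{-T}, \tag{11}$$
where we used $8e<22$ and $t\to\infty$.

**Few short factorizations:** Write $g=g(n)$. Each of these matrices is a sum of squares, so it equals $Y^\top Y$ for some $Y\in\mathbb Z^{g\times n}$. Since $Y$ has integer entries,
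$$\sum_{i,j}|Y_{ij}|\le\|Y\|_{\rm F}^2=T.$$
Choosing the absolute values and then the signs, the number of such $Y$ is at most
$$2^T\binom{gn+T}T\le\left(6\left(1+\frac{gn}T\right)\right)^T. \tag{12}$$

**Comparing the counts:** We have $gn/T=g/(Mp)$. So (11) and (12) give $1+g/(Mp)\ge1/(132p)$, that is,
$$g\ge M\left(\frac1{132}-p\right)=(1-o(1))\frac{n^2}{660\log^2n}.\qquad∎$$

Thms. D.3 and E.2, together with the trivial bound $g(n)\ge n$ for small $n$, prove Thm. 3.1.
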